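# Out-of-Bag Orthogonalization for Causal Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the out-of-bag predictions of one bagged ensemble can replace cross-fitting in debiased machine learning. For smooth scores, the estimator is asymptotically equivalent to an oracle that knows the nuisance functions, under the usual conditions on their mean squared error. The base learner may be any bounded algorithm, and the bags may be bootstrap samples or subsamples of proportional size. The number of bags need only diverge. We determine how few observations each bag may leave out, including a logarithmic factor that cannot be removed. We then study local centering, in which out-of-bag residuals are used to grow a second, honest forest on the same data. We show that this can be inconsistent. If vanishing noise is added to the residuals used for splitting, then every splitting criterion gives valid confidence intervals at all but a vanishing fraction of target points.

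## 1 Introduction

Average treatment effects, partially linear coefficients and many other causal parameters solve a moment equation

$$\mathbb E[\psi(Z;\theta,h_0(W))]=0,$$

where $W$ is a subvector of the observation $Z$ and $h_0$ is an unknown nuisance function. Inference on the solution $\theta_0$ usually rests on two devices (Chernozhukov et al., 2018). Neyman orthogonality makes the bias second order in the nuisance error. Cross-fitting separates the data that train the nuisance estimate from the data on which it is evaluated.

Users of random forests commonly skip the second device. They train one forest and predict at observation $i$ with the trees whose bags omit $i$ (Athey and Wager, 2019). This *out-of-bag* scheme needs no refitting and lets every other observation contribute to each prediction. However, every score then depends on every observation, and the proof for cross-fitting breaks down. Athey et al. (2019) note that their theory does not cover this form of residualization. Williams and Schuler (2026) recommend the scheme for general learners and prove that it is stable across random seeds, but they do not derive its sampling distribution.

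Existing guarantees go through algorithmic stability. Wager et al. (2016) treat randomized experiments under a jackknife condition on the learner. The closest general result is due to Chen et al. (2022). They dispense with sample splitting when the learner has leave-one-out stability $o(n^{-1/2})$, and they verify this for subsamples of size $s=o(\sqrt n)$ and polynomially many bags. Soloff et al. (2024) show that infinite bagging has average stability $O(\sqrt s/n)$ when $s/n$ is bounded away from one. Combined, these arguments reach out-of-bag fits with $s=o(n)$ and very many bags. They miss the forests used in practice for two reasons:

i) For bootstrap samples and half-samples the stability bound is of order $n^{-1/2}$, and Chen et al. show that this order is insufficient in general.

ii) With $B$ bags, changing one observation can move a prediction by order $B^{-1/2}$, so stability may require $B\gg n$.

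We overcome both obstacles, starting from the orthogonal random forest of Oprescu et al. (2019). They pair an orthogonal moment with a $U$-statistic analysis of the forest, and they decouple the two stages by growing two independent forests. Their target is a nonparametric function and they split the sample. Our observation is that *a single forest contains two conditionally independent forests for every pair of observations*. Observation $j$ affects score $i$ only through bags that contain $j$ and omit $i$. Observation $i$ affects score $j$ only through bags of the opposite type. Averaging over these two forests separately removes the second obstacle. The $U$-statistic structure removes the first: a consistent bagged ensemble is automatically more stable than the worst-case bound suggests.

Our results go beyond earlier work by: i) covering bootstrap and proportional bags with no stability assumption, ii) allowing $B$ to diverge arbitrarily slowly, iii) giving a sharp condition on the bag size, and iv) covering honest forests whose splits depend on out-of-bag residuals from the same sample.

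## 2 Estimation via Out-of-Bag Moments

We observe i.i.d. $Z_1,\dots,Z_n$ from a fixed distribution. The nuisance $h_0(W)$ takes values in a fixed box, which we rescale to $[0,1]^\ell$. The score is affine in $\theta\in\mathbb R^p$:

$$\psi(z;\theta,y)=\nu(z,y)-\kappa(z,y)\theta .$$

The dimensions $p$ and $\ell$ are constants, and the domain of $W$ is arbitrary. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the $L^2$ norm of a random variable or vector.

A *bag* $\Omega$ is drawn independently of the data. It specifies an index set $S\subseteq[n]$, together with any multiplicities and random seeds. The base learner returns a function $h_\Omega$ with values in $[0,1]^\ell$. We assume only that $h_\Omega(w)$ is a measurable function of $w$, $\Omega$ and $(Z_j)_{j\in S}$.

1. *First stage.* Draw i.i.d. bags $\Omega_1,\dots,\Omega_B$. Let $\hat h_{-i}$ be the average of $h_{\Omega_b}$ over the $N_i$ bags that omit $i$, or a fixed point of the box if $N_i=0$. Put $\eta_i=\hat h_{-i}(W_i)$.
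2. *Second stage.* Let $\hat\theta$ solve $\sum_{i=1}^n\psi(Z_i;\theta,\eta_i)=0$.

The error of the first stage is

$$\chi_n^2=\frac1n\sum_{i=1}^n\mathbb E|\eta_i-h_0(W_i)|^2 .$$

This is the error of the ensemble. Individual trees need not be consistent.

**Definition 2.1 (Orthogonality).** The score is *orthogonal* if $\mathbb E[\nabla_y\psi(Z;\theta_0,h_0(W))\mid W]=0$.

## 3 Out-of-Bag Forests

We need one property of the resampling scheme.

**Specification 1 (Bag Regularity).** There are $q>0$ and $0<\rho<1$, possibly depending on $n$, such that for all $i\ne j$ and $A\subseteq[n]\setminus\{i\}$,

$$\Pr(i\notin S)=q,\qquad \Pr(j\in S\mid i\notin S)=\rho,\qquad \Pr(A\subseteq S\mid i\notin S)\le\rho^{|A|}.$$

The standard schemes all qualify.

- **Subsampling** $s\le n-2$ points without replacement has $q=1-s/n$ and $\rho=s/(n-1)$.
- **Bernoulli sampling** with inclusion probability $\rho$ has $q=1-\rho$.
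- **The bootstrap** has $q\to1/e$ and $\rho\to1-1/e$. The inequality holds because occupancy indicators are negatively associated (Dubhashi and Ranjan, 1998).

Let $\bar h_{-i}=\mathbb E[h_\Omega\mid i\notin S,Z_{1:n}]$ be the fit with $B=\infty$. Let $E_j$ integrate out $Z_j$, and put $D_j=\mathrm{Id}-E_j$. The quantity that governs our results is

$$\gamma_n=\frac{\chi_n^2\log(e\ell/\chi_n^2)}{1-\rho}.$$

When $\rho$ is bounded away from one, $\gamma_n\to0$ if and only if $\chi_n\to0$.

**Theorem 3.1 (Influence Shrinkage).** Under Specification 1, if $qB\ge1$, then

$$\frac1n\sum_{i}\sum_{j\ne i}\|D_j\bar h_{-i}(W_i)\|^2\le2\gamma_n .$$

The proof uses the fact that subsampling damps the higher Hoeffding components. That fact is classical (Hoeffding, 1948; Efron and Stein, 1981; see also Su et al., 2026). We use it to bound the influence of the observations by the error of the ensemble.

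## 4 Error Bound and Asymptotic Analysis

Specification 1 is in force from now on.

**Assumption 4.1.**

1. **Identification.** $\mathbb E\psi(Z;\theta_0,h_0(W))=0$, and $M=\mathbb E\kappa(Z,h_0(W))$ is invertible.
2. **Smoothness.** The entries of $\nu$ and $\kappa$ have continuous partial derivatives in $y$ up to order $\max(2,\ell)$. The entries and these derivatives are bounded in absolute value by an envelope $L(z)$.
3. **Moments.** $\mathbb E[L(Z)^2\mid W]\le\bar L^2$ for a constant $\bar L$.

Our first result bounds the term that cross-fitting is designed to control.

**Theorem 4.2 (Out-of-Bag Equicontinuity).** Let $\varphi(z,y)$ be a real function that satisfies the smoothness and moment conditions above, and let

$$R_n=\frac1{\sqrt n}\sum_{i=1}^nD_i\big[\varphi(Z_i,\eta_i)-\varphi(Z_i,h_0(W_i))\big].$$

If $qB\ge1$, then for a constant $C$ depending only on $\ell$ and $\bar L$,

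$$\mathbb ER_n^2\le C\left(\gamma_n+\frac1{qB}+\frac1{(1-\rho)(qB)^2}\right).$$

What remains is the bias $\beta_n=\frac1n\sum_iE_i\psi(Z_i;\theta_0,\eta_i)$, which also appears under cross-fitting. For an orthogonal score, a second-order Taylor expansion gives $\mathbb E|\beta_n|=O(\chi_n^2)$.

**Theorem 4.3 (Asymptotic Normality).** Suppose that Assumption 4.1 holds, $\gamma_n\to0$, $(1-\rho)(qB)^2\to\infty$ and $\sqrt n\beta_n\to_p0$. With $\xi_i=\psi(Z_i;\theta_0,h_0(W_i))$,

$$\sqrt n(\hat\theta-\theta_0)=\frac{M^{-1}}{\sqrt n}\sum_{i=1}^n\xi_i+o_p(1)\ \to_d\ \mathcal N\big(0,\,M^{-1}\mathbb E[\xi_1\xi_1^\top]M^{-\top}\big).$$

The plug-in sandwich estimate of the covariance is consistent.

In particular, consider an orthogonal score with bootstrap bags or subsamples of any fixed proportion. Then $\chi_n=o(n^{-1/4})$ and $B\to\infty$ suffice. This is the usual cross-fitting rate, stated in mean square rather than in probability. As under cross-fitting, attaining that rate may itself require many bags.

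At the same rate, $\gamma_n\to0$ whenever $1-\rho\ge n^{-1/2}\log n$. So with enough bags, each may omit as few as about $\sqrt n\log n$ observations. The condition $\gamma_n\to0$ cannot be relaxed, even when there is no bias.

**Theorem 4.4 (Sharpness).** Let $T,Y$ be independent uniform signs, and let $\psi=T(Y-y)-\theta$ with $y\in[-1,1]$ and $h_0=0$. Then $\theta_0=0$ and $\beta_n=0$. Use Bernoulli bags with $qB/n\to\infty$. Let $e_n\to0$ satisfy

$$\log(1/e_n^2)=o(n(1-\rho)),\qquad \frac{e_n^2\log(1/e_n^2)}{1-\rho}\to c^2\in(0,\infty).$$

There is a symmetric base learner with $\chi_n\le(1+o(1))e_n$ for which

$$\sqrt n\,\hat\theta\to_dG+c\sin U,$$

where $G\sim\mathcal N(0,1)$ and $U\sim\mathrm{Unif}[0,2\pi]$ are independent.

For example, normality fails with $e_n=n^{-1/3}$ and $1-\rho=n^{-2/3}\log n$. There $\chi_n^2/(1-\rho)\to0$, so the logarithm in $\gamma_n$ is necessary.

## 5 Average Treatment Effects

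Let $Z=(W,T,Y)$ with $T\in\{0,1\}$ and $\mathbb E[Y^2\mid W]$ bounded. The nuisances are $m_0^t(W)=\mathbb E[Y\mid T=t,W]$ and the propensity $g_0(W)=\Pr(T=1\mid W)$. The target is $\theta_0=\mathbb E[m_0^1-m_0^0]$, and the doubly robust score is

$$\psi=m^1-m^0+\frac{T(Y-m^1)}g-\frac{(1-T)(Y-m^0)}{1-g}-\theta .$$

Assume that true and fitted regressions are bounded, and that true and fitted propensities lie in $[c,1-c]$ for some $c>0$. Let $\chi_{n,m}$ and $\chi_{n,g}$ be the two first-stage errors.

**Corollary 5.1 (Efficiency).** Use bootstrap bags, or subsamples with $s/n$ bounded away from one. If $B\to\infty$, $\chi_n\to0$ and $\chi_{n,m}\chi_{n,g}=o(n^{-1/2})$, then $\hat\theta$ is asymptotically linear with the efficient influence function, and its variance estimate is consistent.

In a randomized experiment $\chi_{n,g}=0$. Any consistent bounded forest is then efficient, however slowly it converges and however slowly $B$ grows.

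## 6 Heterogeneous Effects: Local Centering

Let $X\in[0,1]^d$ be a subvector of $W$, with $d$ fixed. We now estimate a scalar function defined by $\mathbb E[\psi(Z;\theta_0(X),h_0(W))\mid X]=0$. The main example is the causal forest, where

$$\psi=\{Y-m-\theta(T-g)\}(T-g),\qquad h_0=(\mathbb E[Y\mid W],\mathbb E[T\mid W]).$$

*Local centering* (Athey et al., 2019) uses the out-of-bag residuals both to place the splits of a second forest and to estimate within its leaves. This threatens honesty, because the residuals in the splitting sample depend on the outcomes in the estimation sample.

We allow noise of size $\tau$ in the predictions used for splitting, an idea taken from adaptive data analysis (Dwork et al., 2015). Both forests have infinitely many trees in this section, so $\eta_i=\bar h_{-i}(W_i)$.

**Specification 2 (Dithered Honest Tree).** Draw disjoint sets $S^1,S^2\subseteq[n]$ of size $s$ uniformly at random, and draw independent $G_j\sim\mathcal N(0,I_\ell)$. The size $s$ is unrelated to the first-stage bags.

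- **Leaves.** The tree partitions $[0,1]^d$ into axis-aligned boxes. Each box contains between $1$ and $r$ points of $S^2$, for a constant $r$.
- **Splits.** The partition is any measurable function of a seed, $(X_i)_{i\in S^2}$ and $(Z_j,\eta_j+\tau G_j)_{j\in S^1}$.

A tree spreads unit weight equally over the points of $S^2$ in the leaf of $x$. Let $a_i(x)$ be the expected weight of observation $i$ given the data. Let $\hat\theta(x)$ solve $\sum_ia_i(x)\psi(Z_i;\theta,\eta_i)=0$, and put

$$\hat\sigma(x)^2=\frac{\sum_ia_i(x)^2\psi(Z_i;\hat\theta(x),\eta_i)^2}{\big(\sum_ia_i(x)\kappa(Z_i,\eta_i)\big)^2},\qquad \delta_n=\int_{[0,1]^d}\mathbb E\sum_ia_i(x)|X_i-x|\,dx .$$

**Assumption 6.1.**

1. **Local orthogonality.** $\mathbb E[\nabla_y\psi(Z;\theta_0(X),h_0(W))\mid W]=0$.
2. **Smoothness.** $\theta_0$ is Lipschitz. The functions $\nu,\kappa$ and their first two derivatives in $y$ are bounded.
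3. **Nondegeneracy.** $\mathbb E[\kappa(Z,h_0(W))\mid X]$ and $\mathrm{Var}(\psi(Z;\theta_0(X),h_0(W))\mid X)$ are bounded below by a positive constant.
4. **Design.** $X$ has a density bounded above and away from zero.

**Theorem 6.2 (Validity of Local Centering).** Let Specification 2 and Assumption 6.1 hold, with $0<\tau\le1$ and $\Lambda=(\log n)^d$. Suppose that

$$\Lambda^3\Big(\frac sn+\frac{\gamma_n}{\tau^2}\Big)\to0,\qquad \Lambda^{3/2}(\chi_n^2+\delta_n)=o\big(\sqrt{s/n}\big).\tag{1}$$

Then, with $\Phi$ the standard normal distribution function,

$$\int_{[0,1]^d}\sup_t\left|\Pr\left(\frac{\hat\theta(x)-\theta_0(x)}{\hat\sigma(x)}\le t\right)-\Phi(t)\right|dx\to0 .$$

Up to logarithms, the second part of (1) consists of the usual undersmoothing condition (Wager and Athey, 2018) and the nuisance rate of Oprescu et al. (2019). If $n/s$ grows polynomially and $\rho$ is bounded away from one, it implies the first part for $\tau=(s/n)^{1/5}$. A splitting rule that ignores the $\eta_j$ is covered with no noise at all.

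For general splitting rules, the noise cannot be dropped.

**Theorem 6.3 (Failure without Dithering).** There is an example with $\tau=0$, $d=1$, $s=\lfloor\sqrt n\rfloor$, $\chi_n\le1/n$ and $\delta_n=O(1/s)$ in which Assumption 6.1 and both specifications hold. Its trees are balanced and see only features and residuals. Yet $\theta_0\equiv0$ and $\hat\theta(x)\to_p1/4$ for every $x\in(0,1)$.

Thus a theory that leaves the splitting criterion unrestricted cannot cover undithered local centering. The example is adversarial. We do not decide whether dithering is needed for the particular criterion used in current software.

## A Influence Bounds for Bagged Statistics

Let $\Delta_jU$ be the change in $U$ when $Z_j$ is replaced by an independent copy, so that $\|D_jU\|^2=\frac12\|\Delta_jU\|^2$. The first lemma is the double centering argument used by Bayle et al. (2020) and Chen et al. (2022).

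**Lemma A.1 (Double Centering).** For square-integrable functions $U_i$ of independent variables,

$$\langle D_iU_i,D_jU_j\rangle=\langle D_iD_jU_i,D_iD_jU_j\rangle,\tag{2}$$

$$\Big\|\sum_iU_i\Big\|\le\sum_i\|E_iU_i\|+\Big(\sum_i\|U_i\|^2+\sum_{i\ne j}\|D_jU_i\|^2\Big)^{1/2}.\tag{3}$$

*Proof.* The $D_i$ are commuting orthogonal projections, which gives (2). The right side of (2) is at most $\frac12(\|D_jU_i\|^2+\|D_iU_j\|^2)$. Write $U_i=E_iU_i+D_iU_i$ and expand $\|\sum_iD_iU_i\|^2$ to get (3). ∎

**Lemma A.2 (Influence of a Bagged Function).** Fix $i$, $w$ and a measurable $u:[0,1]^\ell\to[0,1]$. Let $m=\mathbb E[u(h_\Omega(w))\mid i\notin S,Z_{1:n}]$ and $v=\mathrm{Var}(m)$. Then

$$\sum_j\|D_jm\|^2\le\frac{\min\{\rho,\ v\log(1/v)\}}{1-\rho}.$$

*Proof.* We may assume $v>0$. For a function $f$ of the data, let $f_A=\prod_{j\in A}D_j\prod_{j\notin A}E_jf$ be its Hoeffding components. They are orthogonal, so

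$$J:=\sum_j\|D_jm\|^2=\sum_A|A|\,\|m_A\|^2 .$$

Write $u_\Omega=u(h_\Omega(w))$, and let $\mathbb E'$ average over $\Omega$ given $i\notin S$. The component $(u_\Omega)_A$ vanishes unless $A\subseteq S$. By Cauchy–Schwarz and Specification 1,

$$\|m_A\|^2=\big\|\mathbb E'[\mathbf 1\{A\subseteq S\}(u_\Omega)_A]\big\|^2\le\rho^{|A|}\,\mathbb E'\|(u_\Omega)_A\|^2 .$$

Hence $\sum_{A\ne\emptyset}\rho^{-|A|}\|m_A\|^2\le1$. The first bound follows from $k\rho^k\le\rho+\dots+\rho^k\le\rho/(1-\rho)$.

For the second bound, apply Jensen's inequality with weights $\|m_A\|^2/v$ on the nonempty sets. This gives $\rho^{-J/v}\le1/v$. Take logarithms and use $\log(1/\rho)\ge1-\rho$. ∎

*Proof of Theorem 3.1.* Let $v_n=\frac1n\sum_i\sum_{l\le\ell}\mathbb E\,\mathrm{Var}(\bar h_{-i,l}(W_i)\mid W_i)$. Condition on $W_i$ and apply Lemma A.2 to each coordinate. By concavity of $v\log(1/v)$, the left side of the theorem is at most $v_n\log(\ell/v_n)/(1-\rho)$.

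Given the data and $N_i\ge1$, the mean of $\eta_i$ is $\bar h_{-i}(W_i)$. Also $\Pr(N_i\ge1)\ge1-e^{-qB}\ge1/2$. Jensen's inequality therefore gives

$$v_n\le\frac1n\sum_i\|\bar h_{-i}(W_i)-h_0(W_i)\|^2\le2\chi_n^2 .$$

The function $F(t)=t\log(e\ell/t)$ is increasing on $(0,\ell]$. Thus $v_n\log(\ell/v_n)\le2F(v_n/2)\le2F(\chi_n^2)$. ∎

## B Equicontinuity and Asymptotic Normality

**Proof outline.** We expand $\mathbb ER_n^2$ into covariances. For each pair of observations, we average out two conditionally independent forests *before* applying Cauchy–Schwarz. We then express the resulting differences through infinite ensembles, to which Appendix A applies.

### B.1 Proof of Theorem 4.2: Out-of-Bag Equicontinuity

Put $F_i=\varphi(Z_i,\eta_i)$ and $A_i=D_i[F_i-\varphi(Z_i,h_0(W_i))]$. The fit $\hat h_{-i}$ is independent of $Z_i$. The derivative and moment bounds therefore give $\sum_i\|A_i\|^2\le Cn\chi_n^2\le Cn\gamma_n$.

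**Step 1: two forests for each pair.** Fix $i\ne j$. By (2),

$$\mathbb EA_iA_j=\langle D_iD_jF_i,D_iD_jF_j\rangle .$$

Call $(\mathbf 1\{i\in S_b\},\mathbf 1\{j\in S_b\})$ the *type* of bag $b$. Let $\mathcal H$ be generated by all the types and by the bags of type $(0,0)$. Given $\mathcal H$ and the data, the remaining bags are independent. Moreover, $D_iD_jF_i$ depends only on those of type $(0,1)$, and $D_iD_jF_j$ depends only on those of type $(1,0)$. The two factors are therefore conditionally independent.

Let $\bar F_{ij}=\mathbb E[F_i\mid\mathcal H,Z_{1:n}]$, and define $\bar F_{ji}$ likewise. Averaging over bags commutes with $D_i$ and $D_j$, so

$$\mathbb EA_iA_j=\langle D_iD_j\bar F_{ij},D_iD_j\bar F_{ji}\rangle\le\tfrac12\|D_j\bar F_{ij}\|^2+\tfrac12\|D_i\bar F_{ji}\|^2.\tag{4}$$

**Step 2: replacing one tree at a time.** Write $N=N_i$, and let $k$ be the number of bags of type $(0,1)$. If $N=0$, then $\Delta_j\bar F_{ij}=0$. Suppose that $N\ge1$.

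Let $\pi$ be the law of $h_\Omega(W_i)$ given the data and type $(0,1)$. Let $\pi'$ be this law after $Z_j$ is replaced. For a bounded function $u$, put

$$m_i[u]=\mathbb E[u(h_\Omega(W_i))\mid i\notin S,Z_{1:n}].$$

Bags that omit $j$ are unaffected by the replacement. Hence

$$|\pi(u)-\pi'(u)|=|\Delta_jm_i[u]|/\rho.\tag{5}$$

Replacing $Z_j$ changes $\bar F_{ij}$ by changing the laws of $k$ independent tree outputs from $\pi$ to $\pi'$. Make these changes one at a time. Conditionally on the sum $\sigma$ of the other $N-1$ outputs, one change contributes $\pi(f)-\pi'(f)$, where

$$f(y)=\varphi\big(Z_i,(\sigma+y)/N\big).$$

Write $f(y)=f(0)+\nabla f(0)\cdot y+\tilde f(y)$. The entries of $\nabla f(0)$ are bounded by $L(Z_i)/N$. For nonempty $I\subseteq[\ell]$, let $\partial_I$ differentiate once in each coordinate of $I$. Then $|\partial_I\tilde f|\le\ell L(Z_i)/N^2$. For $|I|=1$ this follows from the bound on second derivatives, and for $|I|\ge2$ from the chain rule.

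The fundamental theorem of calculus, applied in each coordinate, gives

$$\tilde f(y)=\sum_{I\ne\emptyset}\int_{[0,1]^I}\partial_I\tilde f(t,0)\,u_{I,t}(y)\,dt,\qquad u_{I,t}(y)=\prod_{l\in I}\mathbf 1\{y_l>t_l\}.$$

Apply (5) and sum over the $k$ changes:

$$|\Delta_j\bar F_{ij}|\le\frac{kL(Z_i)}{\rho N}\left(\sum_{l\le\ell}|\Delta_j\bar h_{-i,l}(W_i)|+\frac\ell N\sum_{I\ne\emptyset}\int|\Delta_jm_i[u_{I,t}]|\,dt\right).\tag{6}$$

**Step 3: summing the influences.** The pair $(N,k)$ is independent of the data, and its law does not depend on $i,j$. Given $N$, we have $k\sim\mathrm{Bin}(N,\rho)$, so

$$\mathbb E\big[(k/(\rho N))^2\mid N\big]=1+\frac{1-\rho}{\rho N}.$$

The bracket in (6) depends on $Z_i$ only through $W_i$. So the moment condition removes the factor $L(Z_i)^2$ after squaring.

Let $J_i=\sum_{j\ne i}\|D_j\bar h_{-i}(W_i)\|^2$. Lemma A.2 bounds $J_i/\ell$ and each $\sum_{j\ne i}\|D_jm_i[u_{I,t}]\|^2$ by $\rho/(1-\rho)$. Squaring (6) and summing over $j$ yields

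$$\begin{aligned}\sum_{j\ne i}\|D_j\bar F_{ij}\|^2&\le C\,\mathbb E\left[\Big(1+\frac{1-\rho}{\rho N}\Big)\Big(J_i+\frac{\rho}{(1-\rho)N^2}\Big);\,N\ge1\right]\\&\le CJ_i+C\,\mathbb E\left[\frac1N+\frac1{(1-\rho)N^2};\,N\ge1\right].\end{aligned}$$

Since $N\sim\mathrm{Bin}(B,q)$,

$$\mathbb E[N^{-1};N\ge1]\le\mathbb E\frac2{N+1}\le\frac2{qB},\qquad \mathbb E[N^{-2};N\ge1]\le\mathbb E\frac6{(N+1)(N+2)}\le\frac6{(qB)^2}.$$

Sum (4) over all pairs, divide by $n$, and apply Theorem 3.1. ∎

The coordinates of the nuisance may also be divided among several independent ensembles with the same $(q,\rho,B)$. In that case, let $\mathcal H$ record the same information for each ensemble, and perform Step 2 on each in turn. Then (6) has one term per ensemble, and the bound is unchanged.

### B.2 Proof of Theorem 4.3: Asymptotic Normality

Let $\hat M=\frac1n\sum_i\kappa(Z_i,\eta_i)$. Replacing $\eta_i$ by $h_0(W_i)$ changes $\hat M$ by $O(\chi_n)$ in $L^1$. Hence $\hat M\to_pM$.

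Define $R_n$ coordinatewise from $\varphi=\psi(\cdot\,;\theta_0,\cdot)$. Since $E_i\xi_i=0$,

$$\hat M\sqrt n(\hat\theta-\theta_0)=\frac1{\sqrt n}\sum_i\xi_i+R_n+\sqrt n\beta_n .$$

The hypotheses imply $qB\to\infty$, so Theorem 4.2 gives $R_n\to_p0$. The expansion and the normal limit follow. Finally,

$$\frac1n\sum_i|\psi(Z_i;\hat\theta,\eta_i)-\xi_i|^2\le\frac Cn\sum_iL(Z_i)^2\big(|\eta_i-h_0(W_i)|^2+|\hat\theta-\theta_0|^2\big)\to_p0 .$$

With the law of large numbers, this proves consistency of the sandwich estimate. ∎

### B.3 Proof of Theorem 4.4: Sharpness

Let $\lambda=\log(1/e_n^2)$. Since $e_n^2\lambda\to0$, the hypotheses force $\rho\to1$. Use the constant predictor

$$h_\Omega=\cos\Big(a\sum_{j\in S}T_j\Big).$$

Write $1-\rho+\rho e^{\mathrm ia}=\varrho e^{\mathrm i\omega}$, so that $\varrho^2=1-2\rho(1-\rho)(1-\cos a)$. Choose $a\in(0,\pi)$ with $\varrho^{n-1}=e_n$. This requires $1-\varrho^2\sim\lambda/n$, which is possible for large $n$ and gives $a^2\sim\lambda/(n(1-\rho))\to0$. From $\varrho\sin\omega=\rho\sin a$ we get $\omega\sim a$. Consequently

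$$\omega\to0,\qquad n\omega^2\to\infty,\qquad e_n\sqrt n\sin\omega\to c .$$

Let $T_+=\sum_jT_j$. Independence of the inclusions gives

$$\bar h_{-i}=\mathrm{Re}\prod_{j\ne i}(1-\rho+\rho e^{\mathrm iaT_j})=e_n\cos(\omega(T_+-T_i)).$$

The Monte Carlo error satisfies $\|\eta_i-\bar h_{-i}\|^2=O(1/(qB))=o(1/n)$. The hypotheses also imply $ne_n^2\to\infty$, so $\chi_n\le(1+o(1))e_n$. Expanding the cosine,

$$\sqrt n\,\hat\theta=\frac1{\sqrt n}\sum_iT_iY_i-e_n\cos\omega\cos(\omega T_+)\frac{T_+}{\sqrt n}-e_n\sqrt n\sin\omega\,\sin(\omega T_+)+o_p(1).$$

The second term is $o_p(1)$. For every integer $k\ne0$, we have $\mathbb Ee^{\mathrm ik\omega T_+}=\cos^n(k\omega)\to0$. Thus $\omega T_+$ is asymptotically uniform modulo $2\pi$. The signs $(T_iY_i)_i$ are independent of $(T_i)_i$, and $\sin U$ is symmetric. This gives the stated limit. ∎

## C Omitted Proofs for Treatment Effects

### C.1 Proof of Corollary 5.1: Efficiency

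Assumption 4.1 holds with $M=1$ and $L(z)=C(1+|Y|)$. For fixed fitted functions, the mean of the score at $\theta_0$ is

$$\mathbb E\left[(g-g_0)\left(\frac{m^1-m_0^1}g+\frac{m^0-m_0^0}{1-g}\right)\right].$$

By Cauchy–Schwarz, $\mathbb E|\beta_n|\le C\chi_{n,m}\chi_{n,g}=o(n^{-1/2})$. Theorem 4.3 now applies. ∎

### C.2 Proof of Theorem 6.2: Validity of Local Centering

Treat $x$ as uniform on $[0,1]^d$ and independent of everything else. Orders in probability refer to this joint law. Put $K=n/s$ and $\alpha_i=Ka_i(x)$. Then $\alpha_i$ is the expected tree weight of $i$ given the data and $i\in S^2$. Hence $0\le\alpha_i\le1$ and $\sum_i\alpha_i=K$.

We show that few observations carry weight, and that their weights are almost unaffected by their outcomes.

**Step 1: the active set.** Following the potential nearest neighbor idea of Lin and Jeon (2006), define

$$\mathcal I=\Big\{i:\prod_{l\le d}|X_{il}-x_l|\le C_0\frac{\log n}s\Big\}.$$

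For $t\le1$, the set $\{u\in[0,1]^d:\prod_lu_l\le t\}$ has volume $t\sum_{k<d}\log^k(1/t)/k!$. Therefore

$$\Pr(i\in\mathcal I\mid Z_{1:n})\le C\Lambda/s.\tag{7}$$

Likewise, given $x$, the size $|\mathcal I|$ is binomial with mean $O(\Lambda K)$. So $|\mathcal I|\le C\Lambda K$ with probability tending to one, and we work on this event.

We use the $\epsilon$-net theorem (Blumer et al., 1989). For $m\ge8/\epsilon$, it states that $m$ i.i.d. points miss some box of probability greater than $\epsilon$ with probability at most $2(2m+1)^{2d}2^{-\epsilon m/2}$.

Apply this to $r+1$ disjoint parts of $S^2$. For large $C_0$, with probability at least $1-n^{-2}$, every box of volume greater than $C_0\log n/s$ contains more than $r$ points of $S^2$. A leaf that contains $x$ and $X_i$ contains the box they span. Hence

$$\mathbb E\sum_{i\notin\mathcal I}\alpha_i\le Kn^{-2}\le1/n.\tag{8}$$

**Step 2: sensitivity of the weights.** Condition on $\mathcal G=\sigma(x,X_{1:n})$, under which the $Z_i$ remain independent. From now on $\|\cdot\|$, $E_j$, $D_j$ and $\Delta_j$ refer to this conditional law. In particular, $\Delta_j$ redraws $Z_j$ with $X_j$ fixed. Define

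$$o_j=\sum_{l\ne j}\|\Delta_j\eta_l\|^2,\qquad Q=\sum_{i\in\mathcal I}\Big(o_i+\sum_{j\ne i}\|\Delta_j\eta_i\|^2+\|\eta_i-h_0(W_i)\|^2\Big).$$

The summands of $Q$ do not depend on $x$. Conditioning on $X_j$ can only reduce an expected conditional variance. Thus (7) and Theorem 3.1 give $\mathbb EQ\le C\Lambda K\gamma_n$.

Given $i\in S^2$, each index lies in $S^1$ with probability at most $2/K$. If $j\notin S^1$, redrawing $Z_j$ affects the tree only through the mean of the Gaussian vector $(\eta_l+\tau G_l)_{l\in S^1}$. The law of this vector moves in total variation by at most

$$\frac1{2\tau}\Big(\sum_{l\in S^1}|\Delta_j\eta_l|^2\Big)^{1/2}.$$

Tree weights lie in $[0,1]$. Averaging over $S^1$ and using Jensen's inequality gives, for all $i,j$ including $i=j$,

$$\|\Delta_j\alpha_i\|^2\le C\Big(\frac1{K^2}+\frac{o_j}{K\tau^2}\Big).$$

Let $\Gamma=\Lambda^2+\Lambda Q/\tau^2$. Since $|\mathcal I|\le C\Lambda K$, summation and Cauchy–Schwarz give

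$$\sum_{i,j\in\mathcal I}\|\Delta_j\alpha_i\|^2+\Big(\sum_{i\in\mathcal I}\|\Delta_i\alpha_i\|\Big)^2+Q\le C\Gamma.\tag{9}$$

By (1), $\mathbb E\Gamma\le C\Lambda^2(1+K\gamma_n/\tau^2)=o(K/\Lambda)$.

**Step 3: reduction to independent summands.** For $i\in\mathcal I$, put

$$\bar\alpha_i=\mathbb E[\alpha_i\mid\mathcal G,(Z_j)_{j\notin\mathcal I}],\qquad \xi_i=\psi(Z_i;\theta_0(X_i),h_0(W_i)),$$

and let $V=\sum_{i\in\mathcal I}\bar\alpha_i^2\,\mathrm{Var}(\xi_i\mid X_i)$. The Efron–Stein inequality and (9) give

$$\sum_{i\in\mathcal I}\|\alpha_i-\bar\alpha_i\|^2\le C\Gamma.\tag{10}$$

By (8), $\sum_{\mathcal I}\bar\alpha_i=K-o_p(1)$. Cauchy–Schwarz and $\bar\alpha_i\le1$ then show that $cK/\Lambda\le V\le CK$ with probability tending to one. In particular, $V\to_p\infty$ and $\Gamma=o_p(V)$.

Let $\zeta_i=\psi(Z_i;\theta_0(X_i),\eta_i)$ and

$$U_i=\alpha_iD_i\zeta_i-\bar\alpha_i\xi_i=(\alpha_i-\bar\alpha_i)\xi_i+\alpha_iD_i(\zeta_i-\xi_i).$$

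Note that $E_iU_i=E_i[(D_i\alpha_i)(D_i\zeta_i)]$. The score is bounded and Lipschitz in $y$. So for distinct $i,j\in\mathcal I$,

$$\begin{aligned}\|E_iU_i\|&\le C\|\Delta_i\alpha_i\|,\\ \|U_i\|^2&\le C\big(\|\alpha_i-\bar\alpha_i\|^2+\|\eta_i-h_0(W_i)\|^2\big),\\ \|D_jU_i\|^2&\le C\big(\|\Delta_j\alpha_i\|^2+\|\Delta_j\eta_i\|^2\big).\end{aligned}$$

By (3), (9) and (10), $\|\sum_{\mathcal I}U_i\|^2\le C\Gamma$.

Local orthogonality and a Taylor expansion give $|E_i\zeta_i|\le CE_i|\eta_i-h_0(W_i)|^2$. By (7), $\sum_{\mathcal I}\alpha_i|E_i\zeta_i|=O_p(\Lambda K\chi_n^2)$. Replacing $\theta_0(X_i)$ by $\theta_0(x)$ costs $O(\sum_i\alpha_i|X_i-x|)=O_p(K\delta_n)$. Both errors are $o_p(\sqrt{K/\Lambda})$ by (1). Together with (8), this proves

$$\sum_{i=1}^n\alpha_i\psi(Z_i;\theta_0(x),\eta_i)=\sum_{i\in\mathcal I}\bar\alpha_i\xi_i+o_p(\sqrt V).\tag{11}$$

Given $\mathcal G$ and $(Z_j)_{j\notin\mathcal I}$, the summands on the right are independent, centered and bounded. By the Berry–Esseen theorem, their sum divided by $\sqrt V$ is within $C/\sqrt V$ of standard normal in Kolmogorov distance.

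**Step 4: studentization.** Let $\hat M=K^{-1}\sum_i\alpha_i\kappa(Z_i,\eta_i)$. By (8), (9), (10) and Cauchy–Schwarz,

$$\hat M=K^{-1}\sum_{i\in\mathcal I}\bar\alpha_i\kappa(Z_i,h_0(W_i))+O_p\big(\sqrt{\Lambda\Gamma/K}\big)+o_p(1).$$

The error terms vanish. Under the same conditioning as above, the leading term has mean at least $c-o_p(1)$ and variance $O(1/K)$. So $\hat M\ge c/2$ with probability tending to one. Then (11) gives $\hat\theta(x)-\theta_0(x)=O_p(K^{-1/2})$.

Write $\hat\psi_i=\psi(Z_i;\hat\theta(x),\eta_i)$. The same bounds give

$$\sum_i\big(\alpha_i\hat\psi_i-\mathbf 1\{i\in\mathcal I\}\bar\alpha_i\xi_i\big)^2=O_p(\Gamma+1+K\delta_n)=o_p(V).$$

By Chebyshev's inequality, $\sum_{\mathcal I}\bar\alpha_i^2\xi_i^2=V+O_p(\sqrt V)$. Therefore $\sum_i\alpha_i^2\hat\psi_i^2=V(1+o_p(1))$. On the event $\hat M>0$,

$$\frac{\hat\theta(x)-\theta_0(x)}{\hat\sigma(x)}=\frac{\sum_i\alpha_i\psi(Z_i;\theta_0(x),\eta_i)}{\big(\sum_i\alpha_i^2\hat\psi_i^2\big)^{1/2}}=\frac1{\sqrt V}\sum_{i\in\mathcal I}\bar\alpha_i\xi_i+o_p(1).$$

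The Berry–Esseen bound holds conditionally on $x$. So for every $\epsilon>0$, the integrated Kolmogorov distance is at most $\mathbb E\min(1,C/\sqrt V)+\epsilon+o(1)$. The theorem follows. ∎

### C.3 Proof of Theorem 6.3: Failure without Dithering

Let $W=X$ be uniform on $[0,1]$, and let $T,Y$ be uniform signs, all independent. Use $\psi=(Y-y-\theta T)T$ with $y\in[-1,1]$. Then $h_0=0$, $\theta_0=0$ and $\xi_i=T_iY_i$, and Assumption 6.1 holds.

Let $k_i=\lceil n^3X_i\rceil$. The base learner returns the constant $n^{-2}\sum_{i\in S}\xi_i3^{-k_i}$. Thus

$$\eta_j=\rho n^{-2}\sum_{i\ne j}\xi_i3^{-k_i},\qquad|\eta_j|\le1/n .$$

With probability at least $1-1/n$, the $k_i$ are distinct. A residual $Y_j-\eta_j$ determines $\eta_j$, because $Y_j=\pm1$. Finite ternary expansions with digits in $\{-1,0,1\}$ are unique. On this event, a single residual from $S^1$ therefore reveals $\xi_i$ for every $i\in S^2$.

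The tree places one cut in each gap between consecutive points of $S^2$, working from the median outward so that it is balanced. If the decoded values at the two ends differ, it cuts a quarter of the way from the end with value $-1$. Otherwise it cuts at the midpoint. Every leaf contains one point of $S^2$, and $\delta_n=O(1/s)$.

We have $\hat\theta(x)=\sum_ia_i(x)\xi_i+O(1/n)$. On the event above, this sum equals a $U$-statistic of order $2s$ with kernel in $[-1,1]$. The variance of that statistic is at most $2s/n\to0$.

It remains to compute its mean. For fixed $x\in(0,1)$, the distances from $x$ to its two neighbors in $S^2$, multiplied by $s$, converge to independent standard exponentials. So $x$ lies in the middle half of its gap with probability tending to $1/2$. In that case the tree predicts the larger of two independent signs, which has mean $1/2$. Otherwise it predicts the sign at the nearer end, which has mean zero. The mean therefore tends to $1/4$. ∎
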